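# Shortest-Path Methods for Mixed Models of Flow Distribution with Oracle Complexity Linear in the Width and in 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract**—The search for equilibrium in a feasible transportation network with Beckmann edges and capacitated (stable dynamics) edges is considered. Complexity is measured not by running time but by the number of calls to an oracle that returns a shortest route for every source–sink pair. Let $m$ be the number of edges, and let the width $\rho\ge1$ bound the ratio of any possible edge flow to the capacity. For general packing problems, methods with a linear oracle need on the order of $\rho\varepsilon^{-2}\ln m$ calls. It is shown that networks are not subject to this bound. For $\rho/\varepsilon\le2^m$, a flow that exceeds the capacities by a factor of at most $1+\varepsilon$ is found in $O(\varepsilon^{-1}(\rho\ln m+\ln\chi))$ calls, where $\chi$ is the ratio of the optimal potential to the free-flow cost. After division by $1+\varepsilon$, its duality gap is at most $\varepsilon$ times the potential of the fully loaded network. Two methods are described. The first is deterministic and uses sums of exponential size. The second is randomized, makes a polylogarithmic factor more calls, and solves polynomially many minimum cut and graph-independent convex problems. The main term of the estimate is optimal up to the factor $\ln m$.

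**Keywords:** equilibrium distribution of flows, stable dynamics model, multicommodity flow, oracle complexity, primal-dual method, minimum cut.

## 1. INTRODUCTION

Equilibriums in the Beckmann model [2], in the stable dynamics model [3], and in their mixture are solutions of convex problems. The standard numerical methods explore the network by computing shortest routes. For the mixed model, Gasnikov, Gasnikova, and Nesterov [1] obtained the estimate $O(\varepsilon^{-2})$ for the number of such computations and noted that it matches the lower oracle bounds of nonsmooth optimization. Universal gradient methods have the same exponent [4].

The theory of packing problems suggests the same limit. Lagrangian methods of the type studied in [5] need about $\rho\varepsilon^{-2}\ln m$ calls to a linear oracle, where $\rho$ is the width and $m$ is the number of constraints. Klein and Young [6] proved a matching lower bound for general packing problems over a range of parameters.

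The faster methods that we know of either pay polynomially for the size of the network or use another oracle. Cutting plane methods need a number of calls proportional to $m$. The $1/N$ rates for nondual geometries [7, 8] involve the Euclidean norm of the vector of edge loads, which can be of order $\sqrt m$ at constant width. The $1/\varepsilon$ algorithms of [9–12] use nonlinear flow subproblems, preconditioners, or products with an explicit constraint matrix.

In this paper, we show that shortest routes alone give the exponent $1$, with only a logarithmic dependence on $m$. We do not average the routes found. Instead, each source–sink pair is allotted a share of each edge, and its flow is recovered as a maximum flow in the union of its routes. The shares are tested against cuts, and a new route eliminates every cut that it misses. There are at most $m^b$ cuts with $b$ edges, and for this reason a reserve of order $(\ln m)/N$ per edge suffices after $N$ steps.

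Recombining routes at their crossings is familiar from origin-based algorithms [13] and from column generation for extended formulations [14]. The elimination of cuts follows the halving principle of online learning [15]. Assadi [16] counted integral dual solutions to obtain $O(\varepsilon^{-1}\ln n)$ passes for matching in the streaming model. Our second method uses random perturbations of the kind employed in [17, 18]. The new elements are the potential on cuts, the resulting oracle bound, and Lemma 3(c) on perturbed minimum cuts.

Section 2 states the problem and proves two lemmas used by both methods. Section 3 presents the first method and the main theorem. In Section 4, the exponential sums are replaced by minimum cut computations. Section 5 gives the lower bound, and Section 6 discusses the scope of the results.

## 2. DESCRIPTION OF THE PROBLEM AND OF THE ORACLE

Let $\Gamma=(V,E)$ be a directed graph with $m=|E|\ge2$, and let $W$ be a set of pairs of distinct vertices. Each pair $w$ has a demand $d_w>0$ and a nonempty set $P_w$ of all simple routes from its source to its sink. Hence $|W|\le m^2$. A route is identified with its set of edges. For $c\in\mathbb R^E$ and $B\subseteq E$, we write $c(B)=\sum_{e\in B}c_e$. The set of edge flows is

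$$\mathcal F=\Big\{\sum_{w\in W}\sum_{q\in P_w}x_q\mathbf 1_q:\ x\ge0,\ \sum_{q\in P_w}x_q=d_w,\ w\in W\Big\}.$$

The equilibrium is a solution of the problem (see [1])

$$\Psi(f)\to\min_{f\in\mathcal F}.\tag{1}$$

In the mixed model, $\Psi(f)=\sum_e\sigma_e(f_e)$, and every edge has a free-flow time $\bar t_e>0$ and a capacity $\bar f_e>0$. On a stable dynamics edge $e\in E'$, we have $\sigma_e(f_e)=\bar t_ef_e$ for $f_e\le\bar f_e$ and $\sigma_e(f_e)=+\infty$ otherwise. On a Beckmann edge, the capacity is only nominal, and $\sigma_e(f_e)=\int_0^{f_e}\tau_e(s)\,ds$, where $\tau_e$ is continuous and nondecreasing with $\tau_e(0)=\bar t_e$.

The methods use only the following properties.

**Assumption A.** The function $\Psi:\mathbb R^E_+\to[0,+\infty]$ is convex and nondecreasing in each coordinate, and $\Psi(0)=0$. The sets $Q_\ell=\{f\ge0:\Psi(f)\le\ell\}$ are compact. The optimal value $\Psi_*$ of (1) is finite.

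Let $T_w(t)=\min_{q\in P_w}t(q)$ and $\Psi^*(t)=\sup_{f\ge0}\{\langle t,f\rangle-\Psi(f)\}$. The dual problem is

$$\Upsilon(t)=-\sum_{w\in W}d_wT_w(t)+\Psi^*(t)\to\min_{t\ge0},\tag{2}$$

and $-\Upsilon(t)\le\Psi_*$ for all $t\ge0$. We are given a point $t^0\ge0$ with $\ell_0=-\Upsilon(t^0)>0$, and we set $\chi=\Psi_*/\ell_0$. In the mixed model, $t^0=\bar t$, so that $\ell_0$ is the total free-flow cost.

A *call to the oracle* takes a vector $t\ge0$ and returns a shortest route $q_w\in P_w$ for every $w$. Like an iteration of [1], this needs one run of Dijkstra's algorithm per source. The methods know $\Psi$ and the demands, and they learn about the graph only from the returned routes.

Let $u_e=\max_{f\in\mathcal F}f_e$. This is the total demand of the pairs that have a route through $e$.

For each $w$, the methods store a subgraph $H_w$, which is a nonempty union of returned routes. A set $B\subseteq E$ is called a *cut* of $H_w$ if it meets every route of $P_w$ contained in $H_w$. The family of cuts is denoted by $\mathcal B(H_w)$. It is closed under taking supersets and does not contain the empty set. For $q\in P_w$,

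$$\mathcal B(H_w\cup q)\subseteq\{B\in\mathcal B(H_w):B\cap q\ne\varnothing\}.\tag{3}$$

The methods also store *shares* $z=\{z^w\}_{w\in W}$ from the convex compact set

$$Z_\ell=\Big\{z:\ z^w\in[0,1]^E,\ \hat f(z):=\sum_wd_wz^w\in Q_\ell\Big\}.$$

The shares need not satisfy flow conservation.

**Lemma 1.** *Let $\alpha\ge0$, and let $z^w(B)+\alpha|B|\ge1$ for all $w$ and all $B\in\mathcal B(H_w)$. Then one maximum flow computation in each $H_w$ gives $f\in\mathcal F$ with $f\le\hat f(z)+\alpha u$.*

**Proof.** Give the edges of $H_w$ the capacities $z^w_e+\alpha$. By the max-flow min-cut theorem, $H_w$ carries a unit flow from the source to the sink. Remove its cycles, multiply it by $d_w$, and sum over $w$. ∎

The next lemma turns the separate valuations of edges by the pairs into one price vector. For $g=\{g^w\}$ with $g^w\in\mathbb R_+^E$, write $\langle g,z\rangle=\sum_w\langle g^w,z^w\rangle$ and

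$$\nu=\max_{z\in Z_\ell}\langle g,z\rangle,\qquad \varphi(y)=\max_{f\in Q_\ell}\langle y,f\rangle+\sum_{w,e}(g^w_e-d_wy_e)_+.\tag{4}$$

**Lemma 2.** *Let $\ell>0$. The minimum of $\varphi$ on $\mathbb R^E_+$ is attained and equals $\nu$. Let $y$ be a minimizer, let $q_w$ be shortest routes for $y$, and put $T=\sum_wd_wy(q_w)$.*

*(a) If $T\le\max_{f\in Q_\ell}\langle y,f\rangle$, then $\sum_wg^w(q_w)\le\nu$.*

*(b) Otherwise, $-\Upsilon(\lambda y)\ge\ell$ for some $\lambda>0$.*

**Proof.** Let $Y=\max_{w,e}g_e^w/d_w$. The function $\varphi$ is nondecreasing in $y_e$ for $y_e\ge Y$, so its minimum is attained on $[0,Y]^E$. Moreover, $\varphi(y)$ is the maximum of $\langle g,z\rangle+\langle y,f-\hat f(z)\rangle$ over $f\in Q_\ell$ and $z^w\in[0,1]^E$. By the minimax theorem,

$$\min\varphi=\max_{f,z}\Big\{\langle g,z\rangle-Y\sum_e(\hat f_e(z)-f_e)_+\Big\}.$$

Taking $f=\hat f(z)$ with $z\in Z_\ell$ shows that this is at least $\nu$. Conversely, we can decrease the shares until $\hat f(z)\le f$, losing at most $Y$ in $\langle g,z\rangle$ per unit of excess. The resulting point lies in $Z_\ell$ by the monotonicity of $\Psi$. Hence $\min\varphi=\nu$.

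In case (a),

$$\sum_wg^w(q_w)\le T+\sum_{w,e}(g_e^w-d_wy_e)_+\le\varphi(y)=\nu.$$

In case (b), let $v(r)=\inf\{\Psi(f):f\ge0,\ \langle y,f\rangle\ge r\}$. This function is convex and nonnegative. Since the level sets of $\Psi$ are compact, $v$ is lower semicontinuous and $v(T)>\ell$. Therefore, it has an affine minorant $\ell+\lambda(r-T)$. As $v(0)=0$ and $T>0$, we have $\lambda>0$. Thus $\Psi(f)\ge\ell+\lambda(\langle y,f\rangle-T)$ for all $f\ge0$, which means that $\Psi^*(\lambda y)\le\lambda T-\ell$. ∎

Fix $\delta\in(0,1]$. Both methods keep a dual point $\hat t$ and the level $\ell=-(1+\delta)\Upsilon(\hat t)$. Initially, $\hat t=t^0$, and $H_w$ is the route returned at $t^0$.

A *step with valuations $g$* consists of finding $y$ as in Lemma 2 and calling the oracle at $y$.

- In case (a), the step is *productive*: each $H_w$ is replaced by $H_w\cup q_w$.
- In case (b), it is *nonproductive*: $\hat t$ is replaced by $\lambda y$, and $\ell$ is updated.

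A nonproductive step enlarges $Z_\ell$ and multiplies $-\Upsilon(\hat t)$ by at least $1+\delta$. Consequently, the number of such steps is at most

$$J=\ln\chi/\ln(1+\delta).\tag{5}$$

## 3. THE FIRST METHOD: EXPONENTIAL WEIGHTS ON CUTS

For the current subgraphs $H_w$ and an integer $k\ge1$, set

$$\pi_{wB}=m^{-|B|}\,2^{\,k(1-z^w(B))},\qquad h_k(z)=\sum_{w\in W}\ \sum_{B\in\mathcal B(H_w)}\pi_{wB}.\tag{6}$$

The function $h_k$ is smooth and convex. Choose an integer $N\ge1$, start with $k=1$, and repeat the following.

1. Find a minimizer $z$ of $h_k$ on $Z_\ell$.
2. If $k=N$, recover $f$ by Lemma 1 with the number $\alpha$ given below, and stop.
3. Make a step with the valuations $g^w_e=\sum_{B\in\mathcal B(H_w),\,B\ni e}\pi_{wB}$. If it is productive, increase $k$ by one.

**Theorem 1.** *Let Assumption A hold, and let*

$$\alpha=\frac{\log_2\big(m|W|(5+\ln N)\big)}{N}.$$

*After at most $N+J$ calls to the oracle, the method returns a flow $f\in\mathcal F$, a vector $\hat f=\hat f(z)$, and a dual point $\hat t$ such that*

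$$f\le\hat f+\alpha u,\qquad \Psi(\hat f)\le-(1+\delta)\Upsilon(\hat t)\le(1+\delta)\Psi_*.\tag{7}$$

**Proof.** There is one initial call, there are $N-1$ productive steps, and there are at most $J$ nonproductive ones. The second part of (7) holds because $z\in Z_\ell$. To prove the first part, we follow the value $\min_{Z_\ell}h_k$.

Note that

$$\sum_{\varnothing\ne B\subseteq E}m^{-|B|}=(1+1/m)^m-1<1.72.\tag{8}$$

Hence the value is initially less than $4|W|$. A nonproductive step cannot increase it.

Consider a productive step made at a point $z$, and put $\Delta_{wB}=1-z^w(B)\le1$. All sums below run over $w$ and over the cuts present before the step. We have $\nabla h_k(z)=-(k\ln2)\,g$. Since $z$ minimizes $h_k$ on $Z_\ell$, it also maximizes $\langle g,\cdot\rangle$ there. By Lemma 2(a),

$$\sum\pi_{wB}|B\cap q_w|=\sum_wg^w(q_w)\le\langle g,z\rangle=\sum\pi_{wB}(1-\Delta_{wB}).\tag{9}$$

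When $k$ is increased, the weight of a cut is multiplied by $2^{\Delta_{wB}}\le1+(\Delta_{wB})_+$. By (3), every surviving cut satisfies $|B\cap q_w|\ge1$. Therefore, for the new subgraphs,

$$
\begin{aligned}
h_{k+1}(z)&\le\sum\pi_{wB}|B\cap q_w|+\sum\pi_{wB}(\Delta_{wB})_+\\
&\overset{(9)}{\le}h_k(z)+\sum\pi_{wB}(-\Delta_{wB})_+\ \le\ h_k(z)+\frac{|W|}{k}.
\end{aligned}
$$

The last inequality follows from (8) and from $\max_{s\ge0}s2^{-ks}<0.54/k$.

Summing over $k=1,\dots,N-1$, we see that the final point satisfies $h_N(z)\le|W|(5+\ln N)$. Each term of $h_N(z)$ obeys the same bound. Taking logarithms and using $|B|\ge1$, we obtain

$$N(1-z^w(B))\le|B|\log_2m+\log_2\big(|W|(5+\ln N)\big)\le N\alpha|B|$$

for every $w$ and every $B\in\mathcal B(H_w)$. Lemma 1 completes the proof. ∎

**Corollary 1.** *Consider a feasible mixed model. Let $\rho\ge1$ satisfy $u\le\rho\bar f$, let $\varepsilon\in(0,1/2]$, and let $\rho/\varepsilon\le2^m$. Then*

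$$O\Big(\frac{\rho\ln m+\ln\chi}{\varepsilon}\Big)$$

*calls to the oracle give $f\in\mathcal F$ and $\hat t\ge0$ such that*

$$f_e\le(1+\varepsilon)\bar f_e,\quad e\in E',\qquad \Psi\Big(\frac f{1+\varepsilon}\Big)+\Upsilon(\hat t)\le\varepsilon\Psi(\bar f).\tag{10}$$

*Moreover, for every equilibrium cost vector $t^*$, that is, for every $t^*\ge0$ with $\Upsilon(t^*)=-\Psi_*$,*

$$0\le\Upsilon(\hat t)-\Upsilon(t^*)\le\varepsilon\big(\Psi_*+\langle t^*,\bar f\rangle\big).\tag{11}$$

**Proof.** Take $\delta=\varepsilon$. Since $|W|\le m^2$ and $\rho/\varepsilon\le2^m$, there is $N=O(\rho\varepsilon^{-1}\ln m)$ for which $\alpha\le\varepsilon/\rho$. Then $f\le\hat f+\varepsilon\bar f$.

Since $\Psi(\hat f)$ is finite, $\hat f_e\le\bar f_e$ on $E'$. This proves the first inequality in (10). By monotonicity, convexity, and (7),

$$\Psi\Big(\frac f{1+\varepsilon}\Big)\le\frac{\Psi(\hat f)+\varepsilon\Psi(\bar f)}{1+\varepsilon}\le-\Upsilon(\hat t)+\varepsilon\Psi(\bar f).$$

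Finally, $\langle t^*,f\rangle\ge\sum_wd_wT_w(t^*)$, and hence

$$\Psi(\hat f)\ge\langle t^*,\hat f\rangle-\Psi^*(t^*)\ge\Psi_*-\varepsilon\langle t^*,\bar f\rangle.$$

Together with $\Psi(\hat f)\le-\Upsilon(\hat t)+\varepsilon\Psi_*$, this gives (11). ∎

For the BPR functions $\tau_e(s)=\bar t_e(1+\gamma(s/\bar f_e)^{1/\mu})$, estimate (10) also controls the flow $f$ itself. If $\sigma_e$ is continued linearly beyond $\bar f_e$ on $E'$, the potential of $f$ is at most $(1+\varepsilon)^{1+1/\mu}(\Psi_*+\varepsilon\Psi(\bar f))$.

The maximum concurrent flow problem permits a direct comparison with the bound $\rho\varepsilon^{-2}\ln m$ of [5, 6].

**Corollary 2.** *Let $\Psi(f)=\max_ef_e/\bar f_e$, and let $u\le\rho\Psi_*\bar f$. For $\varepsilon\in(0,1/2]$ with $\rho/\varepsilon\le2^m$, a flow $f\in\mathcal F$ with $\Psi(f)\le(1+2\varepsilon)\Psi_*$ is found in $O(\rho\varepsilon^{-1}\ln m)$ calls.*

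**Proof.** Here necessarily $\rho\ge1$. Take $t^0_e=1/(m\bar f_e)$. Then $\Psi(f)/m\le\langle t^0,f\rangle\le\Psi(f)$ for all $f\ge0$, so $\Psi^*(t^0)=0$ and $\chi\le m$. Choose $\delta$ and $N$ as in Corollary 1. By (7), $\Psi(f)\le\Psi(\hat f)+\alpha\rho\Psi_*\le(1+2\varepsilon)\Psi_*$. ∎

## 4. THE SECOND METHOD: RANDOMLY PERTURBED MINIMUM CUTS

The sums in (6) have exponentially many terms. We now replace them by expectations of minimum cuts.

Fix $\eta>0$. Let $\xi_e$, $e\in E$, be independent Gumbel variables, $\mathsf P\{\xi_e\le s\}=\exp(-\exp(-s))$. For one pair $w$, its subgraph $H$, and $z\in[0,1]^E$, set

$$c_e=z_e+\eta(\ln m-\xi_e),\qquad \Lambda_H(z)=\mathsf E\min_{B\in\mathcal B(H)}c(B).$$

The minimizer $B^*$ is unique almost surely. It consists of all edges with $c_e<0$ together with a minimum cut of $H$ for the capacities $(c_e)_+$. The function $\Lambda_H$ is concave and differentiable, and $\partial_e\Lambda_H(z)=\mathsf P\{e\in B^*\}$.

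**Lemma 3.** *(a) For all $B\in\mathcal B(H)$, we have $\Lambda_H(z)\le z(B)+\eta|B|\ln m$.*

*(b) We have $0\le\langle\nabla\Lambda_H(z),z\rangle\le\Lambda_H(z)+\eta$.*

*(c) If $q\in P_w$ and $\theta:=1-\sum_{e\in q}\partial_e\Lambda_H(z)>0$, then*

$$\Lambda_{H\cup q}(z)-\Lambda_H(z)\ge\frac{\eta\,\theta}{12+8\ln(1/\theta)}.$$

It is essential that the gain in (c) is almost linear in $\theta$. A gain of order $\eta\theta^2$ would lead back to $\varepsilon^{-2}$ calls.

**Proof.** Part (a) follows from $\mathsf E\xi_e>0$. For (b), we use $\mathsf P\{\xi_e>s\}\le\exp(-s)$ and obtain

$$\langle\nabla\Lambda_H(z),z\rangle=\mathsf Ez(B^*)\le\Lambda_H(z)+\eta\sum_e\mathsf E(\xi_e-\ln m)_+\le\Lambda_H(z)+\eta.$$

To prove (c), call $c(B)/\eta$ the cost of a cut $B\in\mathcal B(H)$. Ties have probability zero and are ignored. Let $\zeta=|B^*\cap q|$ and $p=\mathsf P\{\zeta=0\}$. Since $\zeta$ is a nonnegative integer with mean $1-\theta$, we have $p=\theta+\mathsf E(\zeta-1)_+$. Therefore,

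$$p\ge\theta,\qquad\mathsf P\{\zeta\ne1\}\le2p,\qquad\mathsf E\big[\zeta\mathbf 1_{\{\zeta\ge2\}}\big]\le2p.\tag{12}$$

Let $v_0$ be the least cost of a cut disjoint from $q$; such cuts exist because $p>0$. Let $B'$ be the cheapest cut meeting $q$, and let $v'$ be its cost. Set

$$\kappa=\frac1{5+4\ln(1/\theta)},\qquad a=\ln(1+\kappa),\qquad A=\{v_0<v'\le v_0+a\}.$$

By (3), adding $q$ never decreases the minimum cost, and it increases this cost by at least $a$ on the event $\{\zeta=0\}\setminus A$. Thus

$$\Lambda_{H\cup q}(z)-\Lambda_H(z)\ge\eta a\,(p-\mathsf P(A)).\tag{13}$$

We split $A$ into two parts.

*The part where $|B'\cap q|=1$.* Let $v_1$ be the least cost of a cut with exactly one edge in $q$. On this part, $v_0<v_1\le v_0+a$. Condition on the variables $\xi_e$, $e\notin q$. Then $v_0$ is fixed, and $v_1=\min_{e\in q}(b_e-\xi_e)$ with fixed numbers $b_e$. The conditional probability of $v_1>s$ equals

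$$\exp\Big(-\exp(s)\sum_{e\in q}\exp(-b_e)\Big).$$

If $\phi$ is its value at $s=v_0$, then its value at $s=v_0+a$ is $\phi^{1+\kappa}$. Using $\phi\ln(p/\phi)\le p/2$, we get

$$\phi-\phi^{1+\kappa}\le\kappa\phi\ln(1/\phi)\le\kappa\big(\phi\ln(1/p)+p/2\big).$$

The event $v_1>v_0$ implies $\zeta\ne1$, so $\mathsf E\phi\le2p$ by (12). Hence this part has probability at most $\kappa p\,(2\ln(1/p)+1/2)$.

*The part where $|B'\cap q|\ge2$.* For $e\in q$, let $B_e$ be the cheapest cut containing $e$, and write its cost as $r_e-\xi_e$. Let $v_{-e}$ be the least cost of a cut avoiding $e$. None of $B_e$, $r_e$, and $v_{-e}$ depends on $\xi_e$. On the part under consideration, any $e\in B'\cap q$ has $B_e=B'$ and $v_{-e}=v_0$. So this part is contained in the union over $e\in q$ of the events

$$A_e=\{|B_e\cap q|\ge2,\ \ v_{-e}<r_e-\xi_e\le v_{-e}+a\}.$$

The concavity of $1-\exp(-x)$ gives $\mathsf P\{\xi_e>s-a\}\le(1+\kappa)\mathsf P\{\xi_e>s\}$. Conditioning on all variables except $\xi_e$, we find

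$$\mathsf P(A_e)\le\kappa\,\mathsf P\{|B_e\cap q|\ge2,\ r_e-\xi_e<v_{-e}\}=\kappa\,\mathsf P\{e\in B^*,\ \zeta\ge2\}.$$

By (12), these probabilities sum to at most $2\kappa p$.

Altogether, $\mathsf P(A)\le\kappa p\,(2\ln(1/\theta)+5/2)=p/2$. Substituting this, $p\ge\theta$, and $a\ge\kappa/(1+\kappa)$ into (13) proves (c). ∎

Given $\alpha\in(0,1/2]$, put $\eta=\alpha/(7+\ln(m|W|))$ and

$$U(z)=\eta\ln\sum_{w\in W}\exp\frac{1-\Lambda_{H_w}(z^w)}{\eta}.$$

Let $\omega_w$ be the $w$th term of this sum divided by the whole sum. The vector $g=-\nabla U(z)$ has the components $g^w=\omega_w\nabla\Lambda_{H_w}(z^w)$. Start with $z=0$ and repeat the following.

1. By sampling minimum cuts, find $\tilde U$ and $\tilde g\ge0$ with $|\tilde U-U(z)|\le\eta$ and $\|\tilde g-g\|_1\le\eta/4$.
2. If $\tilde U\le\eta(\ln|W|+6)$, recover $f$ by Lemma 1 and stop.
3. Find a maximizer $z'$ of $\langle\tilde g,\cdot\rangle$ on $Z_\ell$. If $\langle\tilde g,z'-z\rangle>\eta$, make an *inner step*: replace $z$ by $z+s(z'-z)$, where $s=\eta^2/(4m^2)$. Otherwise, make a step with the valuations $\tilde g$.

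Inner steps do not call the oracle.

**Theorem 2.** *Let Assumption A hold, $\alpha\in(0,1/2]$, and $\beta\in(0,1)$. With probability at least $1-\beta$, the second method returns $f$, $\hat f$, and $\hat t$ satisfying (7) after*

$$O\Big(\frac{\ln m}{\alpha}\,\ln^2\frac{\ln m}{\alpha}\Big)+J$$

*calls to the oracle. Its remaining work consists of arithmetic operations, random draws, minimum cut and maximum flow computations in the graphs $H_w$, and solutions of the auxiliary problems of Lemma 2. The number of these is polynomial in $m$, $1/\alpha$, $J$, and $\ln(1/\beta)$.*

**Proof.** First suppose that all estimates in item 1 have the stated accuracy.

At termination, $1-\Lambda_{H_w}(z^w)\le U(z)\le\eta(\ln|W|+7)$. By Lemma 3(a), every cut satisfies

$$1-z^w(B)\le\eta|B|\ln m+\eta(\ln|W|+7)\le\alpha|B|.$$

Thus Lemma 1 applies, and (7) holds.

Put $R=U(z)-\eta(\ln|W|+4)$. Lemma 3(b) gives $\Lambda_{H_w}\ge-\eta$, so initially $R\le1$. Whenever the method does not stop, $R>\eta$. A nonproductive step leaves $R$ unchanged. We show that the other steps decrease it.

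*Productive steps.* Define $\theta_w$ for the route $q_w$ as in Lemma 3(c), allowing nonpositive values. Lemma 2(a) gives $\sum_w\tilde g^w(q_w)\le\langle\tilde g,z\rangle+\eta$. Since all coordinates of $\mathbf 1_{q_w}-z^w$ lie in $[-1,1]$, Lemma 3(b) yields

$$1-\sum_w\omega_w\theta_w=\sum_wg^w(q_w)\le\langle g,z\rangle+2\eta\le\sum_w\omega_w\Lambda_{H_w}(z^w)+3\eta.$$

Furthermore,

$$\sum_w\omega_w\big(1-\Lambda_{H_w}(z^w)\big)=U(z)+\eta\sum_w\omega_w\ln\omega_w\ge U(z)-\eta\ln|W|.$$

Hence $\sum_w\omega_w(\theta_w-\eta)\ge R$.

Let $K=12+8\ln(1/\eta)$ and $s_w=(\theta_w-\eta)_+/K\in[0,1]$. By (3) and Lemma 3(c), the step increases $\Lambda_{H_w}(z^w)$ by at least $\eta s_w$. The change in $U(z)$ is therefore at most

$$\eta\ln\sum_w\omega_w\exp(-s_w)\le-\frac\eta2\sum_w\omega_ws_w\le-\frac{\eta R}{2K}.\tag{14}$$

*Inner steps.* Suppose that $z$ is shifted by $r$ in the norm $\|\cdot\|_\infty$. The Gumbel density is unimodal and less than one, so the law of each vector $c$ changes by at most $mr/\eta$ in total variation. Thus $\nabla\Lambda_{H_w}$ changes by at most $m^2r/\eta$ in $\|\cdot\|_1$. Since $\|\nabla\Lambda_{H_w}\|_1\le m$, each $\Lambda_{H_w}$ changes by at most $mr$, and $\omega$ changes by at most $2mr/\eta$ in $\|\cdot\|_1$. It follows that $g$ changes by at most $3m^2r/\eta$ in $\|\cdot\|_1$. An inner step therefore changes $U$ by at most

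$$-\frac{3\eta}4s+\frac{3m^2}{2\eta}s^2=-\frac{3\eta^3}{32m^2}.\tag{15}$$

By (14) and (15), there are at most $1+2K\eta^{-1}\ln(1/\eta)$ productive steps and $O(m^2/\eta^3)$ inner steps. Together with (5), this gives the stated number of calls.

It remains to implement item 1. It suffices to estimate each $\Lambda_{H_w}(z^w)$ to within $\eta^2/(16m)$, and each probability $\partial_e\Lambda_{H_w}(z^w)$ to within $\eta/(8m)$ by a number in $[0,1]$. The sampled variables have variances polynomial in $m$, because $|c(B^*)|\le\sum_e|c_e|$. At the $j$th iteration, use medians of means of fresh samples. By the Chebyshev and Hoeffding inequalities, a number of samples polynomial in $m$, $1/\eta$, and $\ln(j/\beta)$ makes the failure probability at most $\beta/(2j^2)$. These probabilities sum to less than $\beta$. ∎

Thus the second method gives the conclusions of Corollaries 1 and 2 with probability at least $1-\beta$, at the price of a factor $O(\ln^2(\rho\varepsilon^{-1}\ln m))$ in the number of calls. The auxiliary problems do not involve the graph. For the stable dynamics model and for concurrent flows, they are linear programs of polynomial size. For a general mixed model, the maximization defining $\nu$ in (4) is separable over the edges except for one convex constraint.

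## 5. THE LOWER BOUND

**Theorem 3.** *Let $\rho\ge2$ and $\varepsilon\in(0,1/2]$. There is a feasible stable dynamics network with $O(\rho/\varepsilon)$ edges and $u\le\rho\bar f$ that has the following property. If a flow $f\in\mathcal F$ with $f\le(1+\varepsilon)\bar f$ uses only edges of routes returned in $N$ calls to the oracle, then*

$$N\ge\frac{\rho-1}{2\varepsilon}.$$

**Proof.** Put $d=\rho-1$ and $n=\lceil d/\varepsilon\rceil$. Join vertices $i$ and $j$ by $n$ disjoint routes $i\to a_r\to b_r\to j$, with all capacities and free-flow times equal to one. Give the pair $(i,j)$ the demand $d$, and give each pair $(a_r,b_r)$ the demand $1-d/n$. Splitting $d$ equally is feasible, and $u_e\le d+1=\rho$.

Each call reveals only one edge $(i,a_r)$. After $N$ calls, some edge $(a_r,b_r)$ must therefore carry at least $1-d/n+d/N$. If this is at most $1+\varepsilon$, then $d/N\le\varepsilon+d/n\le2\varepsilon$. ∎

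A deterministic method that learns the graph only from the oracle cannot avoid this bound by using other edges. Indeed, if the unrevealed edges are detached from the network, all answers remain valid. When $N<(\rho-1)/(2\varepsilon)$, the modified network has no flow with $f\le(1+\varepsilon)\bar f$ at all.

In this example, the least possible maximum load is one. Hence the deterministic oracle complexity of the concurrent flow problem lies between $\Omega(\rho/\varepsilon)$ and $O(\rho\varepsilon^{-1}\ln m)$ in the range of parameters considered.

## 6. FINAL REMARKS

**Remark 1.** The gain comes from the routes that can be assembled from pieces of returned ones. If only a prescribed list of routes is allowed, the exponent $2$ returns, as the following standard form of the argument in [6] shows.

Take a chain of $n-1$ sections, each with two parallel branches of capacity $1/2$, and a unit demand. Here $\rho=2$. Take a Hadamard matrix of order $n$ whose first column consists of ones, and let the other entries of each row select the branches of one allowed route. The uniform mixture of these routes is feasible. However, a mixture $x$ of $N\le n/2$ routes has $\|x\|_2^2\ge1/N$. By orthogonality, it overloads some branch by a fraction of at least

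$$\sqrt{\frac{n/N-1}{n-1}}\ge\frac1{\sqrt{2N}}.$$

**Remark 2.** The lower bounds invoked in [1] are expressed through the Euclidean Lipschitz constant and the distance to the solution. They are not contradicted, since our estimates use other parameters. For a fixed width, Theorem 1 and Remark 1 separate networks from general packing problems. Like other estimates that are almost independent of the dimension, ours are of interest when $\rho/\varepsilon$ is small compared with $m$.

**Remark 3.** In the first method, $\mathcal B(H_w)$ may be replaced by the larger family of all sets that meet the stored routes of the pair $w$. The proof does not change. The iterations then use only the subgradients of the individual terms of (2), and the incidence of edges is needed only to recover $f$. For the same reason, Theorem 1 holds for any families $P_w$ of nonempty subsets of $E$ for which the flow asserted in Lemma 1 exists. These include the ideal clutters [19], for example spanning arborescences and $T$-joins.

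**Remark 4.** The results concern the number of shortest-path computations. The auxiliary work is much greater than in mirror descent, and we claim no improvement over the running time in [11] for an explicitly given graph.

Three questions remain open. The error in (10) is measured against $\Psi(\bar f)$, which may be much larger than $\Psi_*$ in a lightly loaded network, and we do not know whether $\Psi_*$ can replace it. We also do not know whether the factor $\ln m$ is necessary. Finally, our methods use the route of each pair, and it is unclear whether the total all-or-nothing flow alone permits the same rate.
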